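\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\nb}{\mathrm{nb}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{Second-Order Moment-Closure for Allocating Recovery Rates: Convexity and a Hardness Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how far lower-bounds on the decay rate of the stochastic
susceptible-infected-susceptible (SIS) model can be tightened before they become
intractable to optimize. The design variables are the recovery rates, which have
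a linear cost and lie in node-dependent intervals. The infection rates are fixed
and node-dependent. We first prove that, for any nonnegative target rate, the
second-order bound of Ogura and Preciado gives a convex design problem on every
strongly connected network. Changing one index in their closure yields the
non-backtracking bound of Masuda, Preciado, and Ogura. Our main result is that,
on directed networks with $n$ nodes, every quantity lying between the latter
bound and the exact decay rate is NP-hard to maximize under a budget, even
within a factor $e^{\sqrt n}$. No such quantity gives a convex problem on all
networks. For the exact decay rate, we also show that the cheapest allocation
achieving a target rate cannot be approximated in polynomial time within a
factor $2^{\log^{1-\epsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$. This
last result holds even on undirected networks, with rates written in binary.
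\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic task in the control of epidemics over networks is to divide a limited
amount of treatment among the nodes so that the infection disappears as fast as
possible~\cite{Nowzari,Wan,Borgs}. For the susceptible-infected-susceptible
(SIS) model on $n$ nodes, the speed is measured by the \emph{decay rate}~$\rho$,
which is determined by an eigenvalue of a matrix of dimension $2^n-1$. The
standard design method replaces $\rho$ with its mean-field
lower-bound~$\rho_1$. Preciado et al.~\cite{Preciado} showed that $\rho_1$ can be
optimized in polynomial time on arbitrary directed networks with heterogeneous
rates.

However, $\rho_1$ can be very conservative. Ogura and Preciado~\cite{OP} obtained
a tighter bound~$\rho_2$ by closing the moment equations at the second order, and
suggested that second-order moments could greatly improve containment
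strategies. Masuda, Preciado, and Ogura~\cite{MPO} then closed the same equations
in a different way. Their \emph{non-backtracking} bound~$\rho_{\nb}$ is cheaper to
evaluate than $\rho_2$ on sparse networks and was tighter in all of their
experiments. Bounds using higher-order moments are also studied
in~\cite{Ruhi,Chen}. To serve in design, a bound must be easy to optimize as well
as easy to evaluate, and neither \cite{OP} nor \cite{MPO} examines whether this
is the case.

This paper answers the question for the allocation of recovery rates with a
linear cost, node-dependent intervals, and fixed node-dependent infection rates.
We prove three results. First, the constraint $\rho_2\geq r$ is convex for every
$r\geq0$, and the positive part of $\rho_2$ can be maximized to any accuracy in
polynomial time. Second, on directed networks, \emph{every} function $\hat\rho$
satisfying $\rho_{\nb}\leq\hat\rho\leq\rho$ is NP-hard to maximize, even within a
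factor $e^{\sqrt n}$. This statement does not depend on how $\hat\rho$ is derived.
Thus, unless $\mathrm P=\mathrm{NP}$, the bound of~\cite{OP} cannot be improved so
far as to dominate that of~\cite{MPO} and remain tractable. Third, unless
$\mathrm{NP}\subseteq\mathrm{ZPP}$, the cheapest allocation achieving a given
exact decay rate cannot be approximated within a factor
$2^{\log^{1-\epsilon}n}$. This holds even on undirected networks if the rates,
written in binary, may be exponentially large.

Hardness results are known for discrete interventions, such as removing nodes or
links to reduce the spectral radius~\cite{VanMieghem} and placing integer
protection capacities in a household model~\cite{Koochakzadeh}; see also the
survey~\cite{Nowzari}. In our problem the variables are continuous, the feasible
set is a polytope, and the mean-field version is convex. The hardness therefore
comes from the correlations that a better bound takes into account. As for the
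tools, our convexity proof applies a theorem of Kingman~\cite{Kingman} after a
rescaling of the second-order moments. The reductions use a reproduction number
in the spirit of household models~\cite{Ball}, and the passage to undirected
networks uses the perturbed test function method~\cite{Kushner}.

Section~\ref{sec:problem} recalls the bounds and formulates the allocation
problem. Section~\ref{sec:main} states and proves the results, except for the
passage to undirected networks, which is given in the appendix.

\subsection{Mathematical preliminaries}

Graphs have no self-loops or multiple edges. The adjacency matrix $[a_{ij}]$ of a
directed graph has $a_{ij}=1$ if there is an edge $j\to i$, and $a_{ij}=0$
otherwise. The graph is undirected if this matrix is symmetric. Inequalities
between vectors, matrices, or functions are entrywise. A square matrix with
nonnegative off-diagonal entries is called Metzler, and $\lmax$ denotes the
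largest real part of its eigenvalues. We use the following known facts. The first
three belong to the Perron--Frobenius theory~\cite{Berman}, and the last is
Kingman's theorem~\cite{Kingman}.

\begin{lemma}\label{lem:PF}
Let $M$ be a Metzler matrix and $B$ a nonnegative square matrix.
\begin{enumerate}
\item The number $\lmax(M)$ is an eigenvalue of $M$ and is nondecreasing in the
entries of $M$. If $M$ is irreducible and of dimension at least two, then
$\lmax(M)$ has positive left and right eigenvectors and exceeds every diagonal
entry.
\item\label{it:test} If $Mu\leq\lambda u$ for a positive vector $u$, then
$\lmax(M)\leq\lambda$. If $Mu\geq\lambda u$ for a nonzero $u\geq0$, then
$\lmax(M)\geq\lambda$.
\item\label{it:split} If $\Delta$ is diagonal with positive diagonal entries, then
$\lmax(B-\Delta)\leq0$ if and only if $\lmax(\Delta^{-1}B)\leq1$.
\item\label{it:kingman} If each entry of $B$ is either identically zero or a
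log-convex function on a convex set, then $\lmax(B)$ is convex on that set.
\end{enumerate}
\end{lemma}

\section{Problem Statement}\label{sec:problem}

A \emph{network} is a strongly connected directed graph with $n\geq2$ nodes,
infection rates $\beta_i>0$, and recovery rates $\delta_i>0$. In the SIS model,
the set $X(t)$ of infected nodes is the Markov process with generator
\begin{align*}
LF(X)&=\sum_{i\in X}\delta_i\bigl(F(X\setminus\{i\})-F(X)\bigr)\\
&\quad+\sum_{i\notin X}\sum_{j\in X}\beta_ia_{ij}\bigl(F(X\cup\{i\})-F(X)\bigr).
\end{align*}
On functions with $F(\emptyset)=0$, the generator acts as an irreducible Metzler
matrix indexed by the nonempty sets. The decay rate is $\rho=-\lmax(L)$. It is the
exponential rate at which $\Pr(X(t)\neq\emptyset)$, and hence the expected number
of infected nodes, tends to zero. Lemma~\ref{lem:PF}.\ref{it:test}, applied to the
indicator $x_i=\one[i\in X]$, shows that $\rho\leq\delta_{\min}=\min_i\delta_i$.

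Let $p_i=E[x_i]$, $q_{ij}=E[(1-x_i)x_j]$, and
$\gamma_{ij}=\delta_i+\delta_j+a_{ij}\beta_i$. The first-order moments satisfy
\begin{equation}\label{eq:p}
\frac{dp_i}{dt}=-\delta_ip_i+\beta_i\sum_ja_{ij}q_{ij}.
\end{equation}
Bounding $q_{ij}$ by $p_j$ gives $\rho\geq\rho_1$, where $-\rho_1$ is $\lmax$ of the
matrix with diagonal entries $-\delta_i$ and off-diagonal entries
$\beta_ia_{ij}$. The equation for $q_{ij}$ contains the third-order moments
$E[(1-x_i)(1-x_j)x_k]$, each of which is at most $q_{ik}$ and also at most
$q_{jk}$. The two choices give
\begin{align}
\frac{dq_{ij}}{dt}&\leq-\gamma_{ij}q_{ij}+\delta_ip_j+\beta_j\sum_{k\neq i}a_{jk}q_{ik}
&&(i\neq j),\label{eq:op}\\
\frac{dq_{ij}}{dt}&\leq-\gamma_{ij}q_{ij}+\delta_ip_j+\beta_j\sum_{k\neq i}a_{jk}q_{jk}
&&(a_{ij}=1).\label{eq:nb}
\end{align}
Let $\mathcal A$ be the Metzler coefficient matrix of the right-hand sides of
\eqref{eq:p} and~\eqref{eq:op}, and let $\mathcal A_{\nb}$ be that of \eqref{eq:p}
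and~\eqref{eq:nb}. The second-order bounds are
\[
\rho_2=-\lmax(\mathcal A),\qquad \rho_{\nb}=-\lmax(\mathcal A_{\nb}).
\]
The inequalities $\rho_1<\rho_2\leq\rho$ and $\rho_1<\rho_{\nb}\leq\rho$ are the main
results of \cite{OP} and~\cite{MPO}, respectively.

We regard these quantities as functions of $\delta=(\delta_1,\dots,\delta_n)$ and
consider the allocation problems of~\cite{Preciado} with fixed infection rates
and a linear cost.

\begin{definition}
An \emph{instance} consists of a strongly connected directed graph, infection
rates $\beta_i$, and limits $0<\underline\delta_i\leq\bar\delta_i$. A vector
$\delta$ is \emph{admissible} if $\underline\delta\leq\delta\leq\bar\delta$, and its
\emph{cost} is $c(\delta)=\sum_i(\delta_i-\underline\delta_i)$. For a budget
$C\geq0$, we let $\mathcal D(C)$ be the set of admissible vectors of cost at
most~$C$.
\end{definition}

We allow $\underline\delta_i=\bar\delta_i$, in which case the recovery rate of
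node~$i$ is \emph{fixed}. All inputs and outputs of algorithms are rational
numbers written in binary. The next example shows that there is no limit to the
factor that can be saved by designing with $\rho_2$ instead of $\rho_1$.

\begin{example}
Consider one undirected edge with $\beta_1=\beta_2=\beta$, a target rate $r>0$,
lower limits equal to $r$, and large upper limits. The constraint
$\rho_1\geq r$ reads $(\delta_1-r)(\delta_2-r)\geq\beta^2$ and costs at
least~$2\beta$. For $\delta_1=\delta_2=d$, the constraint $\rho_2\geq r$ reads
$(d-r)(2d-r)\geq\beta r$, and it can be met at the cost $\sqrt{2\beta r}$.
\end{example}

\section{Main Results}\label{sec:main}

Our first theorem shows that such savings can be found efficiently.

\begin{theorem}\label{thm:convex}
For every strongly connected directed graph, all infection rates, and every
$r\geq0$, the set of positive vectors $\delta$ with $\rho_2(\delta)\geq r$ is
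convex. Moreover, given an instance, a budget $C$, and $\epsilon>0$, one can find
$\delta\in\mathcal D(C)$ with
\[
\max\{\rho_2(\delta),0\}\geq\max_{\mathcal D(C)}\rho_2-\epsilon
\]
in time polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}

The right-hand sides of \eqref{eq:op} and \eqref{eq:nb} differ in a single index.
The following theorem, which is our main result, shows that this difference
destroys tractability and that no further tightening restores it.

\begin{theorem}\label{thm:gap}
Given a (directed) instance with $n$ nodes, a budget $C$, and $r>0$, it is NP-hard
to distinguish between the following cases:
\begin{enumerate}
\item[(a)] some $\delta\in\mathcal D(C)$ satisfies $\rho_{\nb}(\delta)\geq r$;
\item[(b)] every $\delta\in\mathcal D(C)$ satisfies $\rho(\delta)\leq re^{-\sqrt n}$.
\end{enumerate}
This holds even if $r$, the infection rates, and the limits all lie in
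$[n^{-2},n]$.
\end{theorem}

\begin{corollary}\label{cor:sandwich}
Let $\hat\rho$ be any real function of networks such that
$\rho_{\nb}\leq\hat\rho\leq\rho$ on all directed networks.
\begin{enumerate}
\item It is NP-hard to decide whether some $\delta\in\mathcal D(C)$ satisfies
$\hat\rho(\delta)\geq r$.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds
$\delta\in\mathcal D(C)$ with
$\rho(\delta)>e^{-\sqrt n}\sup_{\mathcal D(C)}\hat\rho$ whenever this supremum is
positive.
\item For some instance and some $r>0$, the set of admissible $\delta$ with
$\hat\rho(\delta)\geq r$ is not convex.
\end{enumerate}
\end{corollary}

The corollary applies, for example, to $\rho_{\nb}$, to
$\max\{\rho_2,\rho_{\nb}\}$, and to $\rho$ itself. For the exact decay rate, even a
much larger budget does not remove the difficulty.

\begin{theorem}\label{thm:cost}
Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{ZPP}$, there is no
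polynomial-time algorithm for the following task. Given an undirected instance
with $n$ nodes and a target $r>0$ such that $\rho\geq r$ for some admissible
vector, find an admissible $\delta$ with
\[
\rho(\delta)>re^{-\sqrt n}\quad\text{and}\quad
c(\delta)\leq2^{\log^{1-\epsilon}n}\,C^*,
\]
where $C^*$ is the least cost of an admissible vector achieving $\rho\geq r$.
\end{theorem}

We prove Theorem~\ref{thm:convex} in Subsection~\ref{sub:convex}.
Subsection~\ref{sub:reservoir} gives a construction shared by the two reductions,
which follow in Subsections~\ref{sub:gap} and~\ref{sub:cost}.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sub:convex}

Take a directed cycle through a node $i$. The variables $p$ of its nodes and $q$
of its edges index an irreducible principal submatrix of $\mathcal A$ with the
diagonal entry $-\delta_i$. Hence $\rho_2<\delta_{\min}$, and we may restrict
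attention to the convex set where $\delta_{\min}>r$.

Write $\mathcal A+rI=B-\Delta$, where $B\geq0$ is the off-diagonal part and
$\Delta$ has the positive diagonal entries $\delta_i-r$ and $\gamma_{ij}-r$. Let $S$
be the diagonal matrix with the entry $1$ at $p_i$ and the entry $\delta_i$ at
$q_{ij}$. Put $\mathcal M_r=S^{-1}\Delta^{-1}BS$ and
$\Phi_r(\delta)=\lmax(\mathcal M_r)$. By Lemma~\ref{lem:PF}.\ref{it:split},
\begin{equation}\label{eq:equiv}
\rho_2(\delta)\geq r\iff\Phi_r(\delta)\leq1.
\end{equation}
The only entries of $\mathcal M_r$ that can be nonzero are
\begin{gather*}
\mathcal M_r(p_i,q_{ij})=a_{ij}\beta_i\Bigl(1+\frac r{\delta_i-r}\Bigr),\\
\mathcal M_r(q_{ij},p_j)=\frac1{\gamma_{ij}-r},\qquad
\mathcal M_r(q_{ij},q_{ik})=\frac{a_{jk}\beta_j}{\gamma_{ij}-r}.
\end{gather*}
The reciprocal of a positive affine function is log-convex, and so is a sum of
log-convex functions. Since $r\geq0$, Lemma~\ref{lem:PF}.\ref{it:kingman} shows
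that $\Phi_r$ is convex. This proves the first claim.

For the algorithm, let $\rho_2^*=\max_{\mathcal D(C)}\rho_2$ and
$\Gamma=2\max_i\bar\delta_i+\max_i\beta_i$. Given $r\in[0,\Gamma]$, consider the
polytope $\mathcal D_r=\{\delta\in\mathcal D(C):\delta_{\min}\geq r+\epsilon\}$.
Suppose that $\rho_2^*\geq r+\epsilon$, and let $\delta^*$ be a maximizer. Then
$\delta^*\in\mathcal D_r$. The entries of $\Delta$ are at most $\Gamma$, so
$\mathcal M_r\leq(1-\epsilon/\Gamma)\mathcal M_{r+\epsilon}$ at $\delta^*$, and
\eqref{eq:equiv} gives $\Phi_r(\delta^*)\leq1-\epsilon/\Gamma$.

On the set $\delta_{\min}\geq r+\epsilon/2$, the convex function $\Phi_r$ is bounded
by a number of polynomial bit length and can be evaluated to any precision in
polynomial time. If $\mathcal D_r$ is nonempty, the ellipsoid
method~\cite[Chapter~4]{GLS} therefore minimizes $\Phi_r$ over $\mathcal D_r$ within
$\epsilon/(2\Gamma)$ in polynomial time. By evaluating $\Phi_r$ at the result, we
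either obtain $\delta\in\mathcal D(C)$ with $\rho_2(\delta)\geq r$ or conclude that
$\rho_2^*<r+\epsilon$. Bisection on $r\in[0,\Gamma]$ proves the second claim with
$2\epsilon$ in place of $\epsilon$, which suffices. \qed

\begin{remark}
The rescaling works because every second-order moment in \eqref{eq:op} has the
same first index. In \eqref{eq:nb}, it would produce the factor
$\delta_j/\delta_i$, which is not log-convex.
\end{remark}

\subsection{From acyclic graphs to decay rates}\label{sub:reservoir}

A \emph{module} is a directed acyclic graph without isolated nodes, together with
an interval of recovery rates for each node and an infection rate for each node
that has an in-neighbor. Its \emph{inputs} $\mathcal S$ are the nodes without
in-neighbors, and its \emph{outputs} $\mathcal T$ are the nodes without
out-neighbors. For the SIS process $Y(t)$ on the module alone, started from $Y$,
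let $h(Y)$ be the expected extinction time and define
\[
\psi(Y)=E\int_0^\infty|Y(t)\cap\mathcal T|\,dt,\qquad
G(\delta)=\sum_{s\in\mathcal S}\psi(\{s\}).
\]
We call $G$ the \emph{gain} of the module. We shall place the module in a feedback
loop whose decay rate collapses when the gain crosses a given threshold~$g$.

Let $P\geq16$ be an integer such that the module has at most $P$ nodes, and such
that $g$, the infection rates, and the admissible recovery rates lie in
$[1/P,P]$. Put
\begin{equation}\label{eq:param}
N=P^{50},\qquad\omega=P^{-59},\qquad r=\frac{\omega}{4P}.
\end{equation}
Add a \emph{reservoir} of $N$ nodes, with an edge from each of them to each input
and an edge from each output to each of them. The inputs receive the infection
rate $\omega$. The reservoir nodes receive the infection rate $1/(gN)$ and the
fixed recovery rate $\omega$. The resulting graph is strongly connected, and we
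call this instance the \emph{closed module}.

\begin{lemma}\label{lem:reservoir}
For every admissible $\delta$, the closed module satisfies the following.
\begin{enumerate}
\item If $G(\delta)\leq(1-1/P)g$, then $\rho(\delta)\geq2r$.
\item If $G(\delta)\geq(1+1/P)g$, then $\rho(\delta)\leq\exp(-P^{29})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the graphical construction of the SIS process~\cite{Liggett}, the process
started from a union of sets is the union of the processes started from these
sets. Hence $h$ and $\psi$ are nondecreasing and subadditive. Once the
predecessors of a node in a topological order are all healthy, that node recovers
for good within an expected time of at most $P$. Therefore $h\leq P^2$ and
$\psi/g\leq P^4$. The generator $L_0$ of the module alone satisfies
\[
L_0\psi=-|Y\cap\mathcal T|,\qquad L_0h=-\one[Y\neq\emptyset].
\]

Let $M$ be the number of infected reservoir nodes and $Y$ the infected part of the
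module. Besides the transitions of $L_0$, the number $M$ decreases at the rate
$\omega M$ and increases at the rate $(1-M/N)|Y\cap\mathcal T|/g$, and each
healthy input is infected at the rate $\omega M$.

For the first claim, let $V=M+\psi(Y)/g+P^{-5}h(Y)$. By subadditivity,
\begin{align*}
LV&\leq-\omega M-P^{-5}\one[Y\neq\emptyset]+\omega M\,(G/g+P^{-2})\\
&\leq-2rM-P^{-5}\one[Y\neq\emptyset]\leq-2rV.
\end{align*}
The last step uses $V-M\leq2P^4\one[Y\neq\emptyset]$. Now apply
Lemma~\ref{lem:PF}.\ref{it:test}.

For the second claim, let $\alpha=1-1/(4P)$ and
\[
Z=M+\alpha\psi(Y)/g-P^{-5}h(Y).
\]
A transition changes $Z$ by at most $2P^4$, and the total transition rate $Q$ out
of any state is at most $P^4$. We first show that
\begin{equation}\label{eq:drift}
LZ\geq P^{-10}Q\quad\text{whenever }M\leq N/(4P).
\end{equation}
In this range $1-M/N\geq\alpha$, so the infections of the reservoir compensate for
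the term $\alpha L_0\psi/g$. If $Y=\emptyset$, then $Q\leq2P\omega M$ and
\[
LZ\geq\omega M\,(\alpha G/g-1-P^{-2})\geq\omega M/(2P).
\]
If $Y\neq\emptyset$, then the monotonicity of $\psi$ gives
$LZ\geq P^{-5}-\omega N(1+P^{-2})\geq P^{-6}$. Both cases imply~\eqref{eq:drift}.

Let $\lambda=P^{-19}$ and $U=\exp(-\lambda Z)$. Since $e^{-u}\leq1-u+u^2$ for
$|u|\leq1$, inequality~\eqref{eq:drift} yields
\[
LU\leq U\,(-\lambda LZ+4\lambda^2P^8Q)\leq0\quad\text{if }M\leq N/(4P).
\]
If $M>N/(4P)$, then $Z\geq M-1\geq P^{48}$ and $U\leq\exp(-P^{29})$. Hence
\[
LU\leq UQ\bigl(e^{2\lambda P^4}-1\bigr)\leq U/2\leq\exp(-P^{29})(1-U).
\]
The function $F=\max\{1-U,0\}$ vanishes at the healthy state and is not
identically zero. We have $LF\geq-LU$ where $F>0$, and $LF\geq0$ where $F=0$. Thus
$LF\geq-\exp(-P^{29})F$ everywhere, and Lemma~\ref{lem:PF}.\ref{it:test} completes
the proof.
\end{proof}

We note for later use that \eqref{eq:param} implies
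\begin{equation}\label{eq:tiny}
2\exp(-P^{29})\leq re^{-\sqrt n}\quad\text{for all }n\leq P^{52}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gap} and Corollary~\ref{cor:sandwich}}\label{sub:gap}

We begin with a sufficient condition for $\rho_{\nb}\geq r$.

\begin{lemma}\label{lem:W}
For a network, let $W$ be the matrix with entries
$w_{ij}=a_{ij}\beta_i(\delta_i+\delta_j)/(\delta_i\gamma_{ij})$. If $r\geq0$ and
$\lmax(W)\leq1-r/\delta_{\min}$, then $\rho_{\nb}\geq r$.
\end{lemma}

\begin{proof}
Let $p$ be a positive eigenvector of $W$ for $\lmax(W)$. For each edge $j\to i$,
put $q_{ij}=(\delta_i+\delta_j)p_j/\gamma_{ij}\leq p_j$. Then
$\beta_i\sum_ja_{ij}q_{ij}=\delta_i(Wp)_i\leq(\delta_i-r)p_i$, so the right-hand side
of \eqref{eq:p} is at most $-rp_i$. The right-hand side of \eqref{eq:nb} is at most
\[
-(\delta_i+\delta_j)p_j+\delta_ip_j+(\delta_j-r)p_j=-rp_j\leq-rq_{ij}.
\]
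The claim follows from Lemma~\ref{lem:PF}.\ref{it:test}.
\end{proof}

We reduce from the NP-complete problem~\cite{Karp} of deciding whether an
undirected graph $H$ has a clique of size $k\geq2$. Let $H$ have $\nu$ vertices and
the edge set $\mathcal E$, and put $\mu=k(k-1)/2$. We may assume that $H$ has no
isolated vertices and that $\mu\leq|\mathcal E|$. Let $K=100\nu^2$. The module has
three layers.
\begin{itemize}
\item Each vertex $v$ of $H$ is an input, with $\delta_v\in[1,K-1]$.
\item Each edge of $H$ has $2K^4$ \emph{relays}. The in-neighbors of a relay $j$
are the two endpoints of the edge. We set $\beta_j=K^6$ and
$\delta_j\in[K^{-5},K^{-2}]$.
\item Each relay points to an output of its own, which has the infection rate $1$
and the fixed recovery rate $\kappa=K^{-10}$.
\end{itemize}
There are $J=4K^4|\mathcal E|\leq K^5$ paths from an input to an output. Define
\[
C=2K^2\mu+Kk,\qquad b_0=4K(K-1)\mu,\qquad g=(J-b_0+K/2)/\kappa.
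\]
Since $1\leq\kappa g\leq K^5$, we can close the module with $P=K^{15}$. The instance
is constructed in polynomial time and has $n\in[N,2N]$ nodes. Its infection rates,
its limits, and the number $r$ in \eqref{eq:param} lie in $[n^{-2},n]$.

The reduction rests on the fact that treating an input and treating its relay are
complementary, and that $\rho_{\nb}$ measures this effect almost exactly when
$\delta_v$ is large. To make this precise, let $\phi(y)=y/(1+y)$ and define
\[
b(\delta)=\sum_{v\to j}\phi(\delta_j)\Bigl(1-\frac1{1+\delta_v}\Bigr),\qquad
b_{\nb}(\delta)=\sum_{v\to j}\phi(\delta_j)\Bigl(1-\frac1{\delta_v}\Bigr),
\]
where the sums run over the $J$ edges from inputs to relays.

\begin{lemma}\label{lem:benefit}
Every admissible $\delta$ satisfies
\[
\kappa G(\delta)\geq J-b(\delta)-1,\qquad
\kappa g\,\lmax(W)^4\leq J-b_{\nb}(\delta)+1.
\]
\end{lemma}

\begin{proof}
Fix a path $v\to j\to o$ and write $x=\delta_v$, $y=\delta_j$, and $a=K^6$. If the
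module starts from $\{v\}$, no other input is ever infected, so these three nodes
evolve as an SIS process on a directed path. Let $T$ and $T'$ be the probabilities
that $o$ is ever infected when the path starts from $\{v\}$ and from $\{v,j\}$,
respectively. Conditioning on the first transition gives
\[
T=\frac a{a+x}T',\qquad(1+x+y)T'=1+\frac x{1+y}+yT.
\]
Solving these equations and using $x+y\leq K$, we find
\[
T=\frac{1-\phi(x)\phi(y)}{1+(x+\phi(x)y)/a}\geq1-\phi(x)\phi(y)-K^{-5}.
\]
An infection of $o$ lasts $1/\kappa$ on average. Summing over the $J$ paths proves
the first inequality.

Every walk of length four that ends in the reservoir also starts there, and all
entries of the reservoir block of $W^4$ are equal. Since $W$ has a positive
eigenvector, $\lmax(W)^4$ is the row sum of this block. For a reservoir node $u$,
the path $v\to j\to o$ contributes to the row sum the amount
\begin{align*}
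Nw_{uo}w_{oj}w_{jv}w_{vu}
&\leq N\cdot\frac1{gN\omega}\cdot\frac{\kappa+y}{\kappa(1+y)}\cdot\frac{x+y}y\cdot\frac\omega x\\
&=\frac1{\kappa g}\Bigl(1+\frac\kappa y\Bigr)\Bigl(1-\phi(y)\Bigl(1-\frac1x\Bigr)\Bigr).
\end{align*}
The last factor is at most $1$, and $\kappa/y\leq K^{-5}$. Summing over the paths
proves the second inequality.
\end{proof}

Suppose that $H$ has a clique of size $k$. Assign the upper limits to its vertices
and to the relays of its edges, and the lower limits to all other nodes. This
allocation costs at most $C$. All terms of $b_{\nb}$ are nonnegative, so
\[
b_{\nb}\geq4K^4\mu\,\phi(K^{-2})\Bigl(1-\frac1{K-1}\Bigr)
\geq4K^2\mu\Bigl(1-\frac1K-\frac3{K^2}\Bigr)=b_0-12\mu.
\]
Since $12\mu+1\leq K/4$, Lemma~\ref{lem:benefit} gives
$\lmax(W)^4\leq1-K/(4\kappa g)\leq1-1/P$. As $\delta_{\min}=\omega$, it follows that
$\lmax(W)\leq1-1/(4P)=1-r/\delta_{\min}$. By Lemma~\ref{lem:W}, case~(a) holds.

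Now suppose that $H$ has no clique of size $k$. We shall show that every
$\delta\in\mathcal D(C)$ satisfies
\begin{equation}\label{eq:bad}
b(\delta)\leq b_0-3K/4-1.
\end{equation}
By Lemma~\ref{lem:benefit}, this inequality implies
$\kappa G\geq\kappa g+K/4\geq(1+1/P)\kappa g$. Lemma~\ref{lem:reservoir} and
\eqref{eq:tiny} then give $\rho(\delta)\leq re^{-\sqrt n}$, which is case~(b).

For an edge $e$ and a vertex $v$ of $H$, define
\[
t_e=\frac1{2K^2}\sum_{j\text{ relay of }e}\phi(\delta_j)\in[0,1],\qquad
d_v=\sum_{e\ni v}t_e,\qquad z_v=1+\delta_v\leq K,
\]
and let $\tau=\sum_et_e$ and $\sigma=\sum_v\min\{1,d_v\}$. Then
$b=4K^2\tau-\sum_v2K^2d_v/z_v$. Since $\phi(y)\leq y$ and the lower limits of the
relays sum to at most $1$, the budget constraint gives
$2K^2\tau+\sum_vz_v\leq C+2\nu+1$. We also have
\[
z+K^2d/z\geq Kd+K\min\{1,d\}\qquad(0<z\leq K,\ d\geq0).
\]
Indeed, if $d\geq1$, the left-hand side is minimized at $z=K$, and if $d\leq1$, it
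is at least $2K\sqrt d\geq2Kd$. Combining these facts, we obtain
\begin{align}
b&=2\Bigl(2K^2\tau+\sum_vz_v\Bigr)-2\sum_v\Bigl(z_v+\frac{K^2d_v}{z_v}\Bigr)\notag\\
&\leq b_0+4K(\mu-\tau)+2K(k-\sigma)+4\nu+2.\label{eq:b}
\end{align}

If $\tau\leq\mu-1/8$, then $b\leq4K^2\tau\leq b_0+4K\mu-K^2/2\leq b_0-K$, and
\eqref{eq:bad} holds. Assume therefore that $\tau>\mu-1/8$. As a function of $t$,
the quantity $\sigma$ is concave and nondecreasing. The vertices of the polytope
$\{t\in[0,1]^{\mathcal E}:\sum_et_e=\mu\}$ are the indicators of sets of $\mu$
edges, and at such a point $\sigma$ counts the endpoints of these edges. As there
is no clique of size $k$, we have $\sigma\geq k+1$ on the whole polytope. Our vector
$t$ can be moved into the polytope either by decreasing its entries or by
increasing them by at most $1/8$ in total. The latter raises $\sigma$ by at most
$1/4$. Hence $\sigma\geq k+3/4$, and \eqref{eq:b} gives $b\leq b_0-K+4\nu+2$. This
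implies \eqref{eq:bad} and proves Theorem~\ref{thm:gap}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sandwich}]
The first claim is immediate from Theorem~\ref{thm:gap}. For the second, run the
algorithm on the above instance. If $H$ has a clique of size $k$, then
$\sup\hat\rho\geq r$, so the output lies in $\mathcal D(C)$ and violates
\eqref{eq:bad}. Otherwise no such vector exists. Both conditions can be checked in
polynomial time, so the algorithm would decide the clique problem.

For the third claim, let $H$ consist of two disjoint triangles and let $k=3$. Each
triangle gives an allocation in $\mathcal D(C)$ with
$\hat\rho\geq\rho_{\nb}\geq r$. At their midpoint, every relay has
$\delta_j\geq K^{-2}/2$, so $t_e\geq1/3$ for all $e$ and $\sigma\geq4=k+1$. The proof
of \eqref{eq:bad} used the absence of a clique only to show $\sigma\geq k+3/4$.
Hence \eqref{eq:bad} holds at the midpoint, where $\hat\rho\leq\rho<r$.
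\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{sub:cost}

Given a directed graph $H$ with $\nu$ vertices and pairs of distinct vertices
$(u_1,v_1),\dots,(u_k,v_k)$, a \emph{multicut} is a set of edges meeting every path
from $u_l$ to $v_l$, for every $l$. Chuzhoy and Khanna~\cite{CK} proved that, for
every $\epsilon>0$, a multicut of minimum cardinality cannot be approximated in
polynomial time within a factor $2^{\Omega(\log^{1-\epsilon}\nu)}$ unless
$\mathrm{NP}\subseteq\mathrm{ZPP}$, even if $H$ is acyclic. We reduce from this
problem, and use the following lemma, proved in the appendix, to make the
resulting instance undirected.

\begin{lemma}\label{lem:undirected}
Given an instance with $n$ nodes and $m$ edges, and $\xi\in(0,1)$, one can
construct an undirected instance with the following properties in time polynomial
in the input length and $\log(1/\xi)$. It has the $n$ original nodes, with their
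original limits, and $2m$ new nodes with fixed recovery rates. Its decay rate
$\rho'$ satisfies $|\rho'(\delta)-\rho(\delta)|\leq\xi$ for every admissible
$\delta$.
\end{lemma}

Let $H$ be acyclic with the edge set $\mathcal E$. We may assume that $k\geq1$, that
the pairs are distinct and each is joined by a path, and that every vertex lies on
such a path. Put
\[
K=\nu+|\mathcal E|+k\geq4,\qquad\ell=\lceil30\log_2K\rceil,\qquad
\theta=1/(100K^2\ell).
\]
Replace each edge of $H$ with a \emph{bundle} of $\ell$ internally disjoint directed
paths, each having $\ell$ interior nodes. For each $l$, add an input $s_l$, an
output $o_l$, and the edges $s_l\to u_l$ and $v_l\to o_l$. Also add the edge
$s_l\to o_{l'}$ for all $l'\neq l$. These last edges make $s_l$ infect $o_{l'}$
almost certainly, so that only the paths joining the prescribed pairs have a
noticeable effect on the gain.

All infection rates in this module equal $1$. The interior nodes have recovery
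rates in $[1/\ell,2]$. The inputs and the vertices of $H$ have the fixed recovery
rate $\theta$. There are at most $2K\ell^2$ nodes, so by acyclicity the expected
time until all nodes other than the outputs are healthy is at most
$T_0=2K\ell^2/\theta$. The outputs have the fixed recovery rate
$\kappa=1/(8k^2T_0)$. We close the module with
\[
g=\bigl(k(k-1)+1/2\bigr)/\kappa,\qquad P=k^2/\kappa.
\]

Let $\pi_{ll'}$ be the probability that $o_{l'}$ is ever infected when the module
alone starts from $\{s_l\}$. The expected time for which $o_{l'}$ is infected lies
between $\pi_{ll'}/\kappa$ and $T_0+\pi_{ll'}/\kappa$. Therefore
\begin{equation}\label{eq:pi}
\sum_{l,l'}\pi_{ll'}\leq\kappa G\leq\sum_{l,l'}\pi_{ll'}+\frac18.
\end{equation}

First, let $\mathcal E^*$ be a minimum multicut. Assign the rate $2$ to the interior
nodes of its bundles and the lower limits elsewhere. This costs at most
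$2\ell^2|\mathcal E^*|$. Integrating \eqref{eq:p} shows that the expected total
infected time of a node with the rate $2$ is at most half that of its only
in-neighbor. The last edge of each path in these bundles therefore carries at most
$2^{-\ell}T_0$ transmissions on average. Every path from $s_l$ to $o_l$ uses such an
edge, so
\[
\sum_l\pi_{ll}\leq k|\mathcal E|\ell\,2^{-\ell}T_0\leq200K^5\ell^42^{-\ell}
\leq200K^{-10}\leq\frac18,
\]
where we used $\ell^4\leq2^{\ell/2}$ for $\ell\geq60$. By \eqref{eq:pi}, this
allocation has $\kappa G\leq\kappa g-1/4$, and hence $G\leq(1-1/P)g$.

Next, take any admissible $\delta$, and call an edge of $H$ \emph{heavy} if the cost
spent on its bundle exceeds $1$. Suppose that the heavy edges do not form a
multicut, so that some path from $u_l$ to $v_l$ avoids them. We can construct the
SIS process by giving each node an independent sequence of infectious periods,
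each with its own Poisson processes of transmission attempts on the outgoing
edges. Call an edge \emph{open} if it carries an attempt during the first period of
its tail $j$. This has probability $1/(1+\delta_j)$, and edges with different tails
are independent. Every node that can be reached from the initially infected node
along open edges is eventually infected.

An edge leaving an input or a vertex of $H$ fails to be open with probability at
most $\theta$. In a bundle that is not heavy, the recovery rates along each path
sum to at most $2$. All edges leaving the interior nodes of that path are thus open
with probability at least $e^{-2}$. The bundle contains no open path with
probability at most $\ell\theta+(1-e^{-2})^\ell\leq\ell\theta+K^{-6}$. It follows
from \eqref{eq:pi} that
\[
\kappa G\geq k(k-1)(1-\theta)+1-2\theta-\nu(\ell\theta+K^{-6})\geq\kappa g+\frac14,
\]
and hence $G\geq(1+1/P)g$.

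Apply Lemma~\ref{lem:undirected} to the closed module with $\xi=4^{-P^{29}}$. The
undirected instance has $n\leq P^{52}$ nodes, and $P$ is polynomial in $\nu$. By
Lemma~\ref{lem:reservoir}, the allocation built from $\mathcal E^*$ has
$\rho'\geq2r-\xi\geq r$, so $C^*\leq2\ell^2|\mathcal E^*|$. By the same lemma
and~\eqref{eq:tiny}, the heavy edges of any $\delta$ with
$\rho'(\delta)>re^{-\sqrt n}$ form a multicut. There are at most $c(\delta)$ of
them. An algorithm as in Theorem~\ref{thm:cost} would therefore approximate the
minimum multicut within the factor
\[
2\ell^2\,2^{\log^{1-\epsilon}n}=2^{O(\log^{1-\epsilon}\nu)}.
\]
By the result of~\cite{CK} for $\epsilon/2$, this implies
$\mathrm{NP}\subseteq\mathrm{ZPP}$. \qed

\section{Conclusion}

We have studied the allocation of recovery rates with a linear cost in
heterogeneous SIS networks. The second-order bound of Ogura and Preciado keeps the
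convexity of the mean-field design problem, so the improvement they anticipated
can be computed efficiently. On directed networks, any bound that is at least as
tight as the non-backtracking bound is NP-hard to optimize. For the exact decay
rate, the cost is also hard to approximate, even on undirected networks, unless
$\mathrm{NP}\subseteq\mathrm{ZPP}$. Our reductions use widely different infection
rates and nodes that cannot be treated. We do not know whether
Theorem~\ref{thm:gap} holds on undirected networks, or whether the hardness
persists when all nodes have the same infection rate and the same limits.

\appendix

\section{Proof of Lemma~\ref{lem:undirected}}

Let $R\geq1$ be an integer such that all infection rates and limits lie in
$[1/R,R]$, and let $\Lambda\geq1$ be a large integer. Replace each edge
$e=(j\to i)$ with an undirected path from $j$ to $i$ through two new nodes. The node
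next to $j$ has the infection rate $\Lambda^2$ and the recovery rate $\Lambda^3$. The
node next to $i$ has the infection rate $\Lambda^4$ and the recovery rate $\Lambda$.
Let $f_e=(y_e,z_e)\in\{0,1\}^2$ indicate which of the two are infected, and let $X$
be the set of infected original nodes. The new generator is
$L'=L_{\mathrm{old}}+\sum_eL_e$, where $L_{\mathrm{old}}$ changes $X$ and $L_e$
changes $f_e$. Below, all constants in $O(\cdot)$ are absolute.

For a frozen $X$, the generator $L_e$ defines a four-state chain. The variable $y_e$
turns on at the rate $\Lambda^2(x_j+z_e)$ and off at the rate $\Lambda^3$. The
variable $z_e$ turns on at the rate $\Lambda^4(x_i+y_e)$ and off at the rate
$\Lambda$. Let $f^*=(0,\max\{x_i,x_j\})$. We claim that $f^*$ is reached from every
state in expected time $O(1/\Lambda)$, and that the resulting unique stationary
distribution $\pi$ satisfies $\pi(f_e\neq f^*)=O(1/\Lambda)$.

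If $x_i=x_j=0$, then $f^*$ is absorbing, and the expected time spent in $(0,1)$ is at
most $1/\Lambda$. Only from there can $y_e$ turn on, so the expected time spent with
$y_e=1$ is at most $(1+\Lambda)/\Lambda^3$. This proves the claim in this case.
Otherwise, order the states as $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$. Each of the first
three is left at a rate of at least $\Lambda^2$, and toward a later state with
probability at least $1/2$. Hence $f^*$ is reached in expected time
$O(\Lambda^{-2})$. Since $z_e$ turns off at the rate $\Lambda$, we get
$\pi(z_e=0)=O(1/\Lambda)$. Balancing the transitions of $y_e$ gives
$\pi(y_e=1)\leq2/\Lambda$, and the claim follows.

Let $V$ be the eigenfunction of the original network, with $LV=-\rho V$,
$V(\emptyset)=0$, $V\geq0$, and $\max V=1$. Every transition of that network has a
rate of at least $1/R$, and the total rate is at most $n^2R$. The eigenvalue
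equation thus gives $V(X)\geq(nR)^{-2}V(X')$ for each transition $X\to X'$. Any
nonempty state leads to any other within $2n$ transitions, so
\begin{equation}\label{eq:Vmin}
V(X)\geq(nR)^{-4n}\qquad(X\neq\emptyset).
\end{equation}

Write $\nabla_iV(X)=V(X\cup\{i\})-V(X)$. The two new nodes of $e$ contribute to
$L_{\mathrm{old}}V$ the term
$\varphi_e=\beta_iz_e\nabla_iV+\beta_jy_e\nabla_jV$. Since $\nabla_iV=0$ when
$x_i=1$, the claim shows that
\[
\pi(\varphi_e)=\beta_ix_j\nabla_iV+O(R/\Lambda).
\]
The main term is the contribution of the edge $e$ to $LV$. Let $\chi_e(X,f_e)$ be
the expected integral of $\varphi_e-\pi(\varphi_e)$ along the frozen chain, from
$f_e$ until it reaches $f^*$. Then $\chi_e=O(R/\Lambda)$ and
$L_e\chi_e=\pi(\varphi_e)-\varphi_e$. This equation holds away from $f^*$ by
conditioning on the first transition, and at $f^*$ because both sides have
$\pi$-mean zero. The function $V'=V+\sum_e\chi_e$ vanishes at the healthy state.
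The total rate of $L_{\mathrm{old}}$ is $O(n^2R)$. With $\zeta=n^4R^2/\Lambda$, we
therefore have, uniformly over all states,
\begin{equation}\label{eq:perturbed}
V'=V+O(\zeta/R),\qquad L'V'=-\rho V+O(\zeta).
\end{equation}

Let $\eta$ be the positive left eigenvector of $L'$, normalized to a probability
distribution on the states with at least one infected node. Then
$\eta(L'F)=-\rho'\eta(F)$ for every $F$ vanishing at the healthy state. Taking
$F=V'$ and using \eqref{eq:perturbed} and $\rho'\leq R$, we obtain
\[
|\rho'-\rho|\,\eta(V)=O(\zeta).
\]
To bound $\eta(V)$ from below, take $F=\one[X=\emptyset]\sum_eh_0(f_e)$, where
$h_0=O(1/\Lambda)$ is the expected absorption time of the frozen chain with
$x_i=x_j=0$. On the support of $\eta$ we have
$L'F\leq-\one[X=\emptyset]+O(\zeta)$, while $\rho'F=O(\zeta)$. Hence
$\eta(X=\emptyset)=O(\zeta)$. For small $\zeta$, inequality~\eqref{eq:Vmin} now gives
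$\eta(V)\geq(nR)^{-4n}/2$, and so $|\rho'-\rho|=O((nR)^{4n}\zeta)$. It suffices to
take $\Lambda=\lceil c_0(nR)^{4n+4}/\xi\rceil$ for a large absolute constant $c_0$.
This number has polynomial bit length and does not depend on $\delta$. \qed

\end{document}
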